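# The Effective Sample Size of Overlapping Windows in Federated Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

The best look-back horizon for a forecaster depends on how much information its overlapping training windows carry. We determine this quantity, in the worst case, for $K$ independent stationary Gaussian series with $m$ windows of length $H$ each. No mixing condition, spectral bound or finite autoregressive order is assumed. When the clients share one law, the smallest achievable ratio of squared forecasting loss to Bayesian loss is

$$\exp\Big(\Theta\Big(\frac{H}{Km}+\frac{H^2}{K^2m}\Big)\Big)$$

for horizons up to a constant multiple of $Km$, and it is infinite beyond a larger multiple. Thus $D=Km$ windows are worth $D/(1+H/K)$ independent samples, and the longest usable look-back is of order $K\sqrt m$. An average of weighted least-squares fits attains the bound. The upper bound extends to heterogeneous clients and, with logarithmic factors, to clients of unequal size and to a horizon chosen from the data. The main tool is a moment inequality that reduces leverage in an arbitrary dependent Gaussian design to scalar prediction problems.

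## 1 Introduction

A time series forecaster with look-back horizon $H$ is trained on windows cut from a few series. A longer window lowers the irreducible loss, but it adds parameters, and neighboring windows share all but one of their values. A principled choice of $H$ therefore requires knowing how many independent samples these windows are worth.

Shi et al. (2024) describe horizon selection as a balance between a Bayesian loss and an approximation loss. Tang et al. (2025) bring this view to federated learning, with clients whose series contain autoregressive, seasonal and trend components. Their approximation bound assumes that the $D_k$ windows of client $k$ count as $D_k/H$ samples. They list the treatment of overlap among their limitations.

However, the usual theory of dependent data cannot test this assumption on such series. Seasonal components never mix, and slowly varying components make the design arbitrarily ill-conditioned. The residual of an $H$-lag predictor is also generally not a martingale difference.

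This paper settles the question for stationary Gaussian series. In the worst case, the deflation factor is of order $1+H/K$. The factor $H$ is thus correct for an isolated client and too pessimistic for a federation of similar clients. The contributions are as follows.

- **A minimax law.** We give matching upper and lower bounds in $H$, $K$ and $m$, with no logarithmic gap (Theorem 1). The upper bound covers every spectral measure. The lower bound uses only stable autoregressions.
- **A leverage inequality.** We bound the moments of leverage for any centered jointly Gaussian design and test vector (Theorem 2). This yields guarantees for heterogeneous clients and unequal sample sizes (Theorems 3 and 4).
- **Horizon selection.** We identify the longest usable horizon and construct one forecaster that competes with all admissible horizons (Corollary 2 and Theorem 5).

## 2 Related Work

### 2.1 Horizon Selection

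Sharan et al. (2018), Butera et al. (2026) and Park and Tu (2026) study how much a predictor loses by having a short context. Our subject is the other side of the trade-off, the cost of learning to use a long one. For autoregression, Shibata (1980), Ing and Wei (2005), and Jirak and Köstenberger (2024) prove that order selection criteria are efficient for weakly dependent series with a bounded, nonvanishing spectral density. We drop these conditions. Like Ing and Wei, we forecast the same series that were used for training.

### 2.2 Learning from Several Dependent Series

Montero-Manso and Hyndman (2021) argue that models shared across series can afford longer memory than local ones. Corollary 2 quantifies this advantage. Ziemann et al. (2023) obtain sharp bounds for misspecified regression after a burn-in that depends on mixing.

The closest work is by Tu, Frostig and Soltanolkotabi (2024). They discovered the transition between the rates $d/(Km)$ and $d^2/(K^2m)$ for regression on $K$ trajectories in dimension $d$. Their labels follow a correct linear model with martingale noise, and their risk is measured on a fresh trajectory. Their upper bound for $K\lesssim d$ concerns linear dynamics and carries logarithmic and system-dependent factors. We show that the same two terms govern misspecified forecasting uniformly over all stationary Gaussian laws, and that lagged windows of a scalar series already force both.

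We use several existing ideas. The link between leverage and minimax risk appears in Mourtada (2022) for independent data. Averaging over suffixes of a stationary series follows Han, Jiang and Wu (2024). Linearly increasing weights remove a logarithm, as in Lacoste-Julien, Schmidt and Bach (2012).

## 3 Preliminary

We write $C,c$ for positive absolute constants, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Gaussian variables are centered.

### 3.1 Forecasting in a Federation

There are $K$ independent clients. Client $k$ has a stationary Gaussian process $(Z_t^k,y_t^k)\in\mathbb R^d\times\mathbb R$. A forecaster sees the pairs with $1\le t\le m$ and the vectors $Z_{m+1}^k$, and outputs $\hat y^1,\dots,\hat y^K$. Its loss and the benchmark are

$$L(\hat y)=\frac1K\sum_k\mathbb E(y_{m+1}^k-\hat y^k)^2,\qquad L^*=\min_{\phi\in\mathbb R^d}\frac1K\sum_k\mathbb E(y_t^k-\phi\cdot Z_t^k)^2 .$$

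Fix a minimizer $\phi^*$, and put $e_t^k=y_t^k-\phi^*\cdot Z_t^k$ and $\sigma_k^2=\mathbb E(e_t^k)^2$.

In the *look-back problem*, client $k$ has a scalar series $x^k$, with $Z_t^k=(x_t^k,\dots,x_{t-H+1}^k)$ and $y_t^k=x_{t+1}^k$. We then write $L^*(H)$. If the clients share one law, this is the Bayesian loss $L_{\rm Bayes}(H)=\operatorname{Var}(y_t\mid Z_t)$.

The general model also covers $F$ channels, with $d=FH$. It covers $S$-step targets by keeping every $S$-th window, which replaces $m$ by $\lfloor m/S\rfloor$.

### 3.2 Client Heterogeneity

**Definition 1.** Let $s\ge1$, and let $r\ge0$ be an integer. Independent stationary Gaussian processes form an *$(s,r)$-federation* if each is a sum of two independent stationary Gaussian parts:

- a private seasonal part, whose spectral measure is supported on at most $r$ points;
- a regular part, with matrix spectral measure $\mu_k$.

We require numbers $c_{kl}\in[0,1]$ with $\mu_l\succeq c_{kl}\mu_k$ and $\sum_lc_{kl}\ge s$ for every $k$.

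Thus $s$ counts the effective peers of each client. Every federation is a $(1,0)$-federation, and identical laws give a $(K,0)$-federation. Windows inherit the property from their series.

For an example, take the generator of Tang et al. with $J$ Gaussian sinusoids and a Gaussian slope per client. Suppose its autoregressive spectral densities agree within a factor $\kappa$. The differenced series then satisfy the definition with $s=\max(1,K/\kappa)$ and $r=2J+1$, whatever the periods and amplitude variances.

### 3.3 Intrinsic Dimension

For a covariance matrix $\Sigma$, let

$$N(\Sigma)=\operatorname{tr}\Sigma(I+\Sigma)^{-1}.$$

This is a soft count of the directions that stand above unit noise. For a stationary scalar Gaussian process $f$, let $\Sigma_n$ be the covariance of $(f_1,\dots,f_n)$, and set

$$N_n=N(\Sigma_n),\qquad V_n=\min_{w\in\mathbb R^n}\Big\{\mathbb E\Big(f_{n+1}-\sum_{t\le n}w_tf_t\Big)^2+|w|^2\Big\}.$$

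**Lemma 1 (Low Dimension Implies Predictability).**

1. $N_n$ is nondecreasing and subadditive in $n$.
2. If $N_n\le n/4$, then $\log(1+V_n)\le72(N_n+N_n^2)/n$.
3. If $N_j\le j/4$ for some $1\le j\le n/2$, then $\log(1+V_n)\le CjN_n(\log n)/n$.

The proof is in Appendix A.

## 4 Loss Analysis

### 4.1 Overall Loss

Consider the look-back problem with a common law, and define

$$R(H,K,m)=\inf_{\hat y}\ \sup\ \frac{L(\hat y)}{L_{\rm Bayes}(H)}.$$

The infimum is over all measurable forecasters. The supremum is over all stationary Gaussian laws with $L_{\rm Bayes}(H)>0$.

**Theorem 1 (Minimax Law of Overlapping Windows).** Let $K\ge1$ and $H,m\ge2$, and put

$$\varepsilon=\frac H{Km}+\frac{H^2}{K^2m}.$$

1. $R(H,K,m)\ge e^{c\varepsilon}$.
2. If $H\le cKm$, then $R(H,K,m)\le e^{C\varepsilon}$.
3. If $H\ge2K(m+2)$, then $R(H,K,m)=\infty$.

Part 2 is the case $(s,r)=(K,0)$ of Theorem 3. Parts 1 and 3 are proved in Appendix D.

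**Remark 1.** Regression on $n\gg H$ independent Gaussian samples has relative excess loss of order $H/n$. With $D=Km$, we have $\varepsilon=H/D_{\rm eff}$ for

$$D_{\rm eff}=\frac{D}{1+H/K}.$$

While $K\le H$, this grows quadratically in $K$. In that range, $K$ series with $m$ windows each are worth one series with about $K^2m$ windows.

### 4.2 Leverage of the Newest Window

For a matrix $X$ with $d$ columns and a vector $z\in\mathbb R^d$, define $\operatorname{lev}(z;X)=\sup_a(a\cdot z)^2/|Xa|^2$, with $0/0=0$. When $G=X^\top X$ is invertible, this equals $z^\top G^{-1}z$. In our setting $G$ need not concentrate, and the next result does not require it to.

**Theorem 2 (Leverage Inequality).** Let $(X,z)$ be jointly Gaussian with arbitrary covariance. For $a\in\mathbb R^d$, put

$$N(a)=N(\operatorname{Cov}(Xa)),\qquad V(a)=\min_w\{\mathbb E(a\cdot z-w\cdot Xa)^2+|w|^2\}.$$

For every integer $q\ge d$,

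$$\|\operatorname{lev}(z;X)\|_q\le C\sup_{N(a)\le12q}V(a),\qquad \|\lambda_{\min}(G)^{-1}\|_q\le\frac Cq\sup_{N(a)\le12q}|a|^2 .$$

The proof is in Appendix B. Federation helps because the clients must share the budget $12q$.

**Corollary 1.** In an $(s,r)$-federation in $\mathbb R^d$, let $X$ contain $n$ consecutive vectors from each client, and let $z$ be the next vector of client $k$. Let $q\ge d$ be an integer and $v=r+q/s$. If $n\ge48v$, then

$$\|\operatorname{lev}(z;X)\|_q\le\exp\big(C(v+v^2)/n\big)-1 .$$

*Proof.* Fix $a$ with $N(a)\le12q$. Let $N^l$ be the value of $N_n$ for the process $a\cdot Z^l$, and let $\bar N^l$ be its value for the regular part.

The function $g(x)=x/(1+x)$ is increasing and satisfies $g(bx)\ge bg(x)$ for $b\in[0,1]$. Hence $N^l\ge\bar N^l\ge c_{kl}\bar N^k$. By independence, $12q\ge\sum_lN^l\ge s\bar N^k$.

The seasonal part adds a covariance of rank at most $r$, so eigenvalue interlacing gives $N^k\le r+\bar N^k\le12v\le n/4$. Also by independence, $V(a)$ is the quantity $V_n$ of $a\cdot Z^k$. Apply Lemma 1(2) and Theorem 2, and use $C(e^x-1)\le e^{Cx}-1$ for $C\ge1$. ∎

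### 4.3 Approximation Loss

List the pairs $(t,k)$ in a fixed order that is increasing in $t$ for each client. An *online rule* produces a prediction $\tilde y_{t,k}$ from $Z_t^k$ and the pairs listed earlier.

**Lemma 2 (Interleaving).** Let $\alpha_{t,k}\ge0$ satisfy $\sum_t\alpha_{t,k}=1$ for each $k$. Every online rule yields a forecaster with

$$\mathbb E(y_{m+1}^k-\hat y^k)^2\le\sum_t\alpha_{t,k}\,\mathbb E(y_t^k-\tilde y_{t,k})^2 .$$

The same holds when $m$ depends on the client.

*Proof.* Suppose $n_l$ pairs of client $l$ precede $(t,k)$. Give the rule the *last* $n_l$ observed pairs of each client $l$, followed by $Z_{m+1}^k$. The clients are independent and stationary, so shifting their clocks separately preserves the joint law. The resulting forecast of $y_{m+1}^k$ therefore has loss $\mathbb E(y_t^k-\tilde y_{t,k})^2$. Average these forecasts with weights $\alpha_{t,k}$ and use convexity. ∎

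Our online rules use weighted least squares. Suppose the earlier pairs have weights $p'$, weighted Gram matrix $G$, fit $\hat\phi$ and residual sum of squares $\mathrm{RSS}$. For a new pair of weight $p$, put

$$\rho=y-\hat\phi\cdot Z,\qquad \ell=p\sup_a\frac{(a\cdot Z)^2}{a^\top Ga}.$$

If $\ell<\infty$, then

$$\mathrm{RSS}_{\rm new}-\mathrm{RSS}=\frac{p\rho^2}{1+\ell},\qquad p\rho^2\le2pe^2+2\ell\sum_{\rm earlier}p'e'^2 .\tag{1}$$

The identity follows by minimizing $a^\top Ga+p(\rho-a\cdot Z)^2$ over $a$. The inequality follows from $(\hat\phi-\phi^*)^\top G(\hat\phi-\phi^*)\le\sum p'e'^2$, which holds because fitting is an orthogonal projection.

**The forecaster.** Order the pairs by $t$ and then by $k$. Predict by least squares with weight $t$ on pair $(t,k)$. Apply Lemma 2 with $\alpha_{t,k}\propto t\,\mathbf 1\{t>t_0\}$. This takes polynomial time.

**Theorem 3 (Heterogeneous Clients).** Suppose the covariates form an $(s,r)$-federation, and put

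$$u=r+\frac{d+\log(K/s)}s .$$

Take $t_0=\min(\lceil C_1(u+u^2)\rceil,\lfloor m/2\rfloor)$, where $C_1$ is a large absolute constant. If $m\ge\max(2,Cu)$, then

$$L(\hat y)\le\exp\Big(C\,\frac{u+u^2}m\Big)L^* .$$

**Remark 2.** For $r=0$ and integer $s$, this is optimal apart from the term $\log(K/s)$. Take $s$ identical clients, let the other series vanish, and apply Theorem 1.

The next result shows that, above a minimum client size, the division of the windows among the clients costs at most logarithmic factors.

**Theorem 4 (Unequal Sample Sizes).** Suppose the clients share one law and client $k$ holds $D_k$ pairs. Let $D=\sum_kD_k\ge3$ and $u=(d+\log D)/K$. If $\min_kD_k\ge C(1+u^2)\log^2D$, then some forecaster satisfies

$$\sum_k\frac{D_k}D\,\mathbb E(y^k_{D_k+1}-\hat y^k)^2\le\Big(1+C\,\frac{d+\log D}{D}\,(1+u)\log^3D\Big)L^* .$$

**Remark 3.** Suppose one client holds almost all the windows. Adding $H$ clients with only polylogarithmically many windows each improves the worst-case rate from $H^2/D$ to $H/D$, up to logarithms.

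Both theorems are proved in Appendix C.

## 5 Optimal Horizon $H$

### 5.1 The Longest Usable Horizon

Solving $\varepsilon\asymp\delta$ in Theorem 1 gives the following.

**Corollary 2.** Let $H,m\ge2$ and $0<\delta\le1$, and put $H_\delta=K\min(\delta m,\sqrt{\delta m})$. Then $R(H,K,m)\le1+\delta$ if $H\le cH_\delta$, and $R(H,K,m)>1+\delta$ if $H\ge CH_\delta$.

In particular, a loss within a constant factor of the Bayesian loss can be guaranteed up to $H\asymp K\sqrt m$ and no further.

**Remark 4.** Suppose $L_{\rm Bayes}(H)\le(1+H^{-\alpha})L_{\rm Bayes}(\infty)$ for a fixed $\alpha>0$. Balancing $H^{-\alpha}$ against $\varepsilon$ gives

$$H^*\asymp\min\big\{(Km)^{1/(\alpha+1)},\,(K^2m)^{1/(\alpha+2)}\big\}.$$

This horizon optimizes the order of the guarantee. It need not be the best horizon for a particular law.

### 5.2 Selecting the Horizon from Data

**Theorem 5 (Adaptive Horizon).** Let the scalar series form an $(s,r)$-federation, with $2m$ observations each. Put $D=Km\ge3$ and $u_H=r+(H+\log D)/s$. There is a forecaster, depending only on $K,m,s,r$, such that

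$$L(\hat y)\le\Big(1+C\,\frac{u_H+u_H^2}m\log^2D\Big)L^*(H)$$

for every $H\le m/2$ with $m\ge C(1+u_H^2)\log D$.

Poor horizons can have arbitrarily large losses, so standard aggregation does not apply directly. We first clip all forecasts to the narrowest available prediction interval.

*Proof.* **Candidates.** Use the powers of two $h\le m$ with $m\ge C'(1+u_h^2)\log D$, where $C'$ is large. Every $H$ in the statement has a candidate $h\in[H,2H)$. Since $L^*(h)\le L^*(H)$ and $u_h\le2u_H$, it suffices to compete with candidates.

Use the last $m$ observations of each client as targets. Order the pairs by $t$ and then by $k$, assign weights $p_t=D^{2t/m}$, and predict when $t>m/2$. For candidate $h$, let $\hat y_h$, $\rho_h$, $\ell_h$ and $\mathrm{RSS}_h$ be the current least-squares prediction and the quantities in (1). Let $E_h$ be the total weighted squared error of its population coefficients $\phi^*$, so that $\mathrm{RSS}_h\le E_h$ throughout.

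Define $\tilde\ell_h$ like $\ell_h$, but for the vectors $(Z,y)\in\mathbb R^{h+1}$. Taking $a=(-\hat\phi,1)$ gives $p_t\rho_h^2\le\tilde\ell_h\mathrm{RSS}_h$, and clearly $\ell_h\le\tilde\ell_h$. The preceding $\lfloor m/\log D\rfloor$ rounds have weights at least $e^{-2}p_t$. Corollary 1 with $q_h=h+1+\lceil4\log D\rceil$ therefore gives

$$\|\tilde\ell_h\|_{q_h}\le\gamma_h/e,\qquad\gamma_h=C(u_h+u_h^2)(\log D)/m .$$

**The rule.** At each step, choose the candidate $i$ that minimizes $\gamma_i\mathrm{RSS}_i$, and define $B\ge0$ by $p_tB^2=\gamma_i\mathrm{RSS}_i$. Clip all predictions, and afterwards the target, to $I=[\hat y_i-B,\hat y_i+B]$. Output the average of the clipped predictions with weights proportional to $e^{-\eta\Lambda_h}$. Here $\Lambda_h$ is the cumulative weighted clipped loss and $\eta=1/(8p_tB^2)$. While $B=0$, output $\hat y_i$; all clipped losses then vanish.

The rate $\eta$ is nonincreasing, and the weighted squared loss is $\eta$-exp-concave on $I$. The clipped loss of a step is thus at most the increase, at the current $\eta$, of

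$$-\eta^{-1}\log\operatorname{avg}_he^{-\eta\Lambda_h}.$$

This expression is nonincreasing in $\eta$, and there are at most $D$ candidates. Telescoping bounds the total clipped loss, for each $h$, by $\sum p_t\rho_h^2+8\gamma_hE_h\log D$.

**The loss.** Let $M$ be the maximum of $\tilde\ell_i/\gamma_i$ over all steps and candidates. If $M\le1$, the target always lies in $I$. By (1), the total weighted loss is then at most $(1+\gamma_h+8\gamma_h\log D)E_h$.

If $M>1$, each step costs at most $2p_t\rho_i^2+2p_tB^2\le4M\gamma_hE_h$. Summing the moment bounds over steps and candidates gives $\mathbb E[M^2;M>1]\le D^2D^{-4}$. Also $\|E_h\|_2\le\sqrt3\,\mathbb EE_h$. By Cauchy–Schwarz, the at most $D$ steps contribute at most $C\gamma_h\mathbb EE_h$ on this event.

Finally, $\mathbb EE_h\le(1+1/D)KL^*(h)\sum_{t>m/2}p_t$, and $1/D\le u_h/m$. Apply Lemma 2 with $\alpha_{t,k}\propto p_t\mathbf 1\{t>m/2\}$. ∎

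## 6 Discussion and Conclusion

### 6.1 Limitation and Discussion

The rates are worst-case, and particular series can be much easier. Under heterogeneity, the benchmark is the best shared linear predictor. We assume independent clients and make no claim about privacy or communication.

Some distributional assumption is necessary in the general regression model. Let $Z_t=M^{(t+U)\bmod2m}$, with $U$ uniform modulo $2m$, and let $y_t$ be $\theta Z_t$ plus unit white noise. With probability $1/2$, the covariates increase geometrically through the sample. An increasingly diffuse prior on $\theta$ then forces excess loss at least $(M^2-1)/2$, although the process is stationary.

Ordinary least squares does not attain Theorem 3. Let $K=1$, let $Z_t$ be a Gaussian constant, and let $y_t$ be an independent Gaussian sinusoid of frequency $\pi/m$. The fit predicts the sample mean, and its loss ratio tends to $1+4/\pi^2$.

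### 6.2 Conclusion

For $K$ stationary Gaussian clients with a common law, dependence between windows reduces the sample size by a worst-case factor of order $1+H/K$. The usable horizon grows linearly with the number of clients and as the square root of the number of windows per client. It can be selected from the data at a logarithmic cost, without estimating periods or mixing times.

## Appendix

### Appendix A: Proof of Lemma 1

A Schur complement gives

$$1+V_n=\det(I+\Sigma_{n+1})/\det(I+\Sigma_n).$$

**1. Monotonicity and subadditivity.** Monotonicity follows from eigenvalue interlacing. We have $N_n=n-\operatorname{tr}(I+\Sigma_n)^{-1}$. Each diagonal block of the inverse of a positive definite matrix dominates the inverse of the corresponding block, which gives subadditivity.

**2. The quadratic bound.** We use the following result of Halász (1983); the sharp version is in Lachance, Saff and Varga (1979). *For each integer $b\ge1$, there is a polynomial $h_b$ of degree at most $b$ with $h_b(0)=1$, $h_b(1)=0$, and $|h_b|\le e^{2/b}$ on the unit circle.*

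By Carathéodory's representation of positive semidefinite Toeplitz matrices, $\Sigma_{n+1}$ is a finite sum $\sum_j\pi_jv_jv_j^*$. Here $\pi_j>0$ and $v_j=(\zeta_j^t)_{t=1}^{n+1}$, with distinct $\zeta_j$ of modulus one. For an index set $\Theta$, let $\Delta_i(\Theta)$ be the Gram determinant of the vectors $v_j$, $j\in\Theta$, restricted to their first $i$ coordinates. Expansion in principal minors gives

$$\det(I+x\Sigma_i)=\sum_\Theta x^{|\Theta|}\Delta_i(\Theta)\prod_{j\in\Theta}\pi_j,\qquad i=n,n+1 .$$

Draw $\Theta$ from the determinantal law with probabilities proportional to $\Delta_{n+1}(\Theta)\prod_{j\in\Theta}\pi_j$. Then

$$(1+V_n)^{-1}=\mathbb E[\Delta_n(\Theta)/\Delta_{n+1}(\Theta)].$$

The generating function of $|\Theta|$ is $\det(I+x\Sigma_{n+1})/\det(I+\Sigma_{n+1})$. So $|\Theta|$ is distributed as a sum of $n+1$ independent Bernoulli variables. Its mean is $N'=N_{n+1}\le2N_n\le n/2$, and $\mathbb E|\Theta|^2\le N'+N'^2$.

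Suppose $1\le|\Theta|\le n$. Put $b=\lfloor n/|\Theta|\rfloor$ and $P(z)=\prod_{j\in\Theta}h_b(\zeta_jz)$. Every $g$ in the span of the selected vectors satisfies $g_{n+1}=-\sum_{i=1}^nP_ig_{n+1-i}$. The rank-one determinant formula, Cauchy–Schwarz and Parseval give

$$\frac{\Delta_{n+1}}{\Delta_n}=1+\sup_g\frac{|g_{n+1}|^2}{\sum_{t\le n}|g_t|^2}\le\sum_{i\ge0}|P_i|^2\le e^{8|\Theta|^2/n}.$$

The ratio is $1$ for the empty set. The remaining event $|\Theta|=n+1$ has probability $\beta\le N'/n\le1/2$. Jensen's inequality on its complement yields

$$(1+V_n)^{-1}\ge(1-\beta)e^{-16\mathbb E|\Theta|^2/n}\ge e^{-18(N'+N'^2)/n}.$$

Substituting $N'\le2N_n$ proves part 2.

**3. The two-scale bound.** Let $x$ be $f$ plus independent unit Gaussian white noise. Its order-$j$ prediction error has variance $1+V_j\le e^{23j}$, by part 2. Its prediction-error polynomial $A$ has $A(0)=1$ and no zeros in the unit disk (Szegő 1975, §11.4). The coefficients of $1/A$ are therefore dominated in modulus by those of $(1-z)^{-j}$, the first $n$ of which sum to at most $n^j$. Solving the recursion forward gives

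$$\operatorname{Var}(x_t\mid x_1,\dots,x_j)\le n^{2j}e^{23j},\qquad j<t\le n.$$

The conditional covariance of $(x_{j+1},\dots,x_n)$ is $I+\Sigma'$, where $0\preceq\Sigma'\preceq\Sigma_{n-j}$. Its eigenvalues are at most its trace, hence at most $n^{Cj}$. By stationarity, $V_i$ is nonincreasing. Using $\log(1+\lambda)\le\frac{\lambda}{1+\lambda}(1+\log(1+\lambda))$, we obtain

$$(n-j)\log(1+V_n)\le\sum_{i=j}^{n-1}\log(1+V_i)=\log\det(I+\Sigma')\le CjN_n\log n .\qquad∎$$

### Appendix B: Proof of Theorem 2

We use Gaussian hypercontractivity (Janson 1997, Chapter 5): *a polynomial $P$ of degree at most $n$ in a Gaussian vector satisfies $\|P\|_4\le3^{n/2}\|P\|_2$.*

We may assume that $G$ is invertible almost surely. Otherwise, append $d$ independent $\mathcal N(0,\delta^2I)$ rows to $X$. This increases $N(a)$ and leaves $V(a)$ unchanged, and monotone convergence applies as $\delta\downarrow0$.

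**1. A random direction.** Given $(X,z)$, draw $a\sim\mathcal N(0,G^{-1})$. Let $\nu$ be the joint law, and put $W=(\det G)^{1/2}$. For fixed $a$, let $P_a$ be the law of $(X,z)$ reweighted by $e^{-|Xa|^2/2}$ and normalized. Under $\nu$, the conditional law of $(X,z)$ given $a$ has density $W/\mathbb E_aW$ with respect to $P_a$.

The law $P_a$ is centered Gaussian. Under it, $a\cdot z$ has variance $V(a)$, and $Xa$ has covariance $\Sigma(I+\Sigma)^{-1}$, where $\Sigma$ is its original covariance. The eigenvalues $p_i$ of this matrix lie in $[0,1]$ and sum to $N(a)$.

Since $W^2$ is a polynomial of degree $2d$, we have $\|W\|_8\le3^{d/2}\|W\|_4$ under $P_a$. Hölder's inequality gives $\|W\|_4\le\|W\|_1^{1/7}\|W\|_8^{6/7}$. Together they imply $\|W\|_2\le\|W\|_4\le27^d\|W\|_1$. Hence, for every $F\ge0$,

$$\mathbb E_\nu[F\mid a]\le27^d(\mathbb E_aF^2)^{1/2}.\tag{2}$$

**2. The direction has low intrinsic dimension.** Define

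$$\tau(a)=\min\{x\ge1:N(a/\sqrt x)\le12q\}.$$

Fix $x\ge1$. Given $X$, the law of $a/\sqrt x$ has density $x^{d/2}e^{-(x-1)|Xa|^2/2}$ with respect to the law of $a$. Therefore

$$\nu(\tau>x)=x^{d/2}\,\mathbb E_\nu\big[\mathbf 1\{N(a)>12q\}\,e^{-(x-1)|Xa|^2/2}\big].$$

Since $1+(x-1)p\ge x^p$ for $p\in[0,1]$,

$$\mathbb E_ae^{-(x-1)|Xa|^2}=\prod_i(1+2(x-1)p_i)^{-1/2}\le x^{-N(a)/2}.$$

By (2), $\nu(\tau>x)\le27^dx^{d/2-3q}\le27^dx^{-2q}$. Integration gives

$$\mathbb E_\nu\tau^q\le1+27^d.\tag{3}$$

**3. Comparing moments.** Put $v=\sup_{N(a)\le12q}V(a)$. Rescaling $w$ in the definition of $V$ shows that $V(\sqrt x\,a)\le xV(a)$ for $x\ge1$, when $w$ is kept fixed and the penalty is bounded by $x|w|^2$. Thus $V(a)\le\tau(a)v$.

Let $g$ be standard normal. Given $(X,z)$, the variable $a\cdot z$ is normal with variance $\operatorname{lev}(z;X)$. Conditioning instead on $a$ and using (2), we find

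$$\mathbb E[\operatorname{lev}(z;X)^q]\,\mathbb Eg^{2q}=\mathbb E_\nu(a\cdot z)^{2q}\le27^d(\mathbb Eg^{4q})^{1/2}\,v^q\,\mathbb E_\nu\tau^q .$$

Hypercontractivity gives $(\mathbb Eg^{4q})^{1/2}\le3^q\mathbb Eg^{2q}$. Apply (3) and take $q$-th roots. Since $q\ge d$, this proves the first inequality.

For the second, put $A=\sup_{N(a)\le12q}|a|^2$, so that $|a|^2\le\tau(a)A$. Projecting $a$ on a bottom eigenvector of $G$ gives

$$\mathbb E[\lambda_{\min}(G)^{-q}]\,\mathbb Eg^{2q}\le\mathbb E_\nu|a|^{2q}\le(1+27^d)A^q.$$

Finally, $\mathbb Eg^{2q}\ge q!\ge(q/e)^q$. ∎

### Appendix C: Upper Bounds

#### Proof of Theorem 3

Put $U=u+u^2$ and $q=8\lceil su\rceil$. Then $q\ge8d$ and $r+q/s\le17u$.

**1. Leverage.** Let $t>t_0$. For large enough constants, $t\ge\max(2,C_1u)$. Rounds $\lceil t/2\rceil,\dots,t-1$ supply at least $t/3$ consecutive vectors from every client, each with weight at least $t/2$. Corollary 1 gives

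$$\|\ell_{t,k}\|_q\le\gamma_t/e,\qquad\gamma_t=e^{C_2U/t}-1,$$

where $C_2$ does not depend on $C_1$. In particular, $\mathbb P(\ell_{t,k}>\gamma_t)\le e^{-q}$. Take $C_1\ge C_2$ and put $\Gamma=\max(e,e^{2C_2U/m})$. Then

$$1+\gamma_t\le\Gamma,\qquad t\gamma_t\le C_2U\Gamma .\tag{4}$$

**2. The exceptional event.** By (1), Hölder's inequality and Gaussian moments,

$$\|\rho_{t,k}^2\|_2\le C(\sigma_k^2+t\gamma_tKL^*).$$

Since $K/s\le e^{su}$, we have $KUe^{-q/4}\le su(1+su)e^{-su}\le1$. Dropping the indices on $\rho$ and $\ell$, we obtain

$$\mathbb E[\rho^2\ell;\ \ell>\gamma_t]\le\|\rho^2\|_2\|\ell\|_4\,e^{-q/4}\le C\gamma_t\Gamma(\sigma_k^2+L^*).$$

Writing $\rho^2=\frac{\rho^2}{1+\ell}+\frac{\rho^2\ell}{1+\ell}$ now gives

$$\mathbb E\rho^2\le(1+\gamma_t)\,\mathbb E\frac{\rho^2}{1+\ell}+C\gamma_t\Gamma(\sigma_k^2+L^*).\tag{5}$$

**3. Telescoping.** Let $a_t=K^{-1}\sum_k\mathbb E[\rho_{t,k}^2/(1+\ell_{t,k})]$ for $t>t_0$, and $a_t=0$ otherwise. Let $\mathrm{RSS}_T$ be the residual sum after round $T$, and put

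$$Q=L^*\sum_{t\le t_0}t-\frac{\mathbb E\,\mathrm{RSS}_{t_0}}K .$$

Comparison with $\phi^*$ gives $\mathbb E\,\mathrm{RSS}_T\le KL^*\sum_{t\le T}t$. By (1),

$$\sum_{t_0<t\le m}ta_t\le L^*\sum_{t_0<t\le m}t+Q,\qquad\sum_{t\le T}t(a_t-L^*)\le0\quad(T\le m).$$

Summation by parts in the second inequality gives $\sum_ta_t\le mL^*$. Also $\sum_{t_0<t\le m}t\ge m^2/4$. Lemma 2, (4) and (5) therefore yield

$$L(\hat y)\le L^*+\frac{4Q}{m^2}+C\Gamma^2\frac UmL^* .\tag{6}$$

**4. The initial rounds.** If $C_1U>1$, then $t_0\le\min(2C_1U,m/2)$, so $Q\le t_0^2L^*\le C_1UmL^*$.

If $C_1U\le1$, then $t_0=1$, $r=0$ and $s\ge48d$. Restrict to the span of the covariances and change basis so that $\sum_k\operatorname{Cov}(Z_1^k)=I$. Definition 1 gives $\operatorname{Cov}(Z_1^k)\preceq I/s$. For the design with rows $Z_1^k$, it follows that

$$N(a)\ge\frac{|a|^2}{1+|a|^2/s}.$$

Thus $N(a)\le24d$ implies $|a|^2\le48d$. Theorem 2, with moment order $2d$, gives $\|\lambda_{\min}(G)^{-1}\|_2\le C$.

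Now $KQ=\mathbb E[\xi^\top G^{-1}\xi]$, where $\xi=\sum_kZ_1^ke_1^k$. Optimality of $\phi^*$ gives $\mathbb E\xi=0$. By independence,

$$\mathbb E|\xi|^2\le3\sum_k\sigma_k^2\operatorname{tr}\operatorname{Cov}(Z_1^k)\le3uKL^* .$$

Hypercontractivity, applied to each coordinate, gives $\||\xi|^2\|_2\le9\mathbb E|\xi|^2$. Cauchy–Schwarz then gives $Q\le CuL^*$.

In both cases, (6) yields $L(\hat y)\le(1+C\Gamma^2U/m)L^*\le e^{C'U/m}L^*$. ∎

#### Proof of Theorem 4

**1. Weights.** Order the pairs by $t/D_k$. Put $p_{t,k}=\beta_kD^{2t/D_k}$, where $\beta_k$ is chosen so that $\sum_{t>D_k/2}p_{t,k}=D_k/D$. Summing the geometric series shows that the $\beta_k$ agree within an absolute factor. Shifting $t$ by $\lceil D_k/2\rceil$ shows that $\sum_{t\le D_k/2}p_{t,k}\le D_k/D^2$.

When $t>D_k/2$, the last $n_l=\lfloor D_l/\log D\rfloor$ pairs of client $l$ that precede $(t,k)$ have weights at least $cp_{t,k}$. Let $X$ contain their covariates.

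**2. Leverage.** Put $q=d+\lceil4\log D\rceil$, $j=\lceil48q/K\rceil$ and $M_k=\sum_l\min(D_l,D_k)$. The size assumption gives $n_l\ge2j$.

Fix $a$ with $N(a)=\sum_lN_{n_l}\le12q$, where $N_n$ refers to the process $a\cdot Z$. Lemma 1(1) gives $N_j\le12q/K\le j/4$. It also gives $N_{n_l}\ge\frac12\min(1,n_l/n_k)N_{n_k}$, so

$$N_{n_k}/n_k\le Cq(\log D)/M_k.$$

By Lemma 1(3) and Theorem 2, the weighted leverage satisfies $\|\ell_{t,k}\|_q\le\gamma_k/e$, where

$$\gamma_k=Cq(1+u)(\log^2D)/M_k\le1/2.$$

The last inequality uses $M_k\ge K\min_lD_l$. It also justifies linearizing the exponential in Lemma 1(3).

**3. Inflated weights.** Following an idea of Moroshko and Crammer (2012), fit with weights $\omega_kp_{t,k}$, where $\omega_k=1+2\gamma_k\le2$. The leverage in (1) is then at most $2\ell_{t,k}$. If $\ell_{t,k}\le\gamma_k$, the residual sum increases by at least $p_{t,k}\rho_{t,k}^2$. Hence

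$$\sum_k\sum_{t>D_k/2}p_{t,k}\,\mathbb E[\rho_{t,k}^2;\ \ell_{t,k}\le\gamma_k]\le\Big(1+\frac1D\Big)L^*\sum_k\frac{D_k}D(1+2\gamma_k).$$

The total weight is at most $4$, so (1) gives $\|p_{t,k}\rho_{t,k}^2\|_2\le CL^*$. The complementary events therefore add at most $CDe^{-q/2}L^*\le CL^*/D$.

Finally, group the sizes $D_k$ into dyadic classes. In a class with $K'$ members, $M_k\ge K'D_k/2$. Thus $\sum_kD_k/M_k\le C\log D$. Lemma 2 with $\alpha_{t,k}\propto p_{t,k}\mathbf 1\{t>D_k/2\}$ completes the proof. ∎

### Appendix D: Lower Bound

Put $J=\lfloor H/2\rfloor$ and $n=m+H-2J\in\{m,m+1\}$. Relabel each client's observations as $x_{1-2J},\dots,x_n$, with target $x_{n+1}$. For a polynomial $A$, write $(A*x)_t=\sum_iA_ix_{t-i}$.

**1. A family of autoregressions.** Fix $0<\eta<\pi/J$. Put $B_j(z)=1-2z\cos(\eta j)+z^2$ and $B=\prod_{j=1}^JB_j$. For $\theta\in\mathbb R^J$ and $0<\delta<1$, define

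$$A_{\delta,\theta}(z)=\prod_{j=1}^J\Big(B_j\big((1-\delta)z\big)-\sqrt\delta\,\theta_j(1-\delta)z\Big).$$

Call $\theta$ admissible if $|2\cos(\eta j)+\sqrt\delta\,\theta_j|<2$ for all $j$. Every $\theta$ is admissible for small enough $\delta$. All zeros then have modulus $1/(1-\delta)$. The equation $A_{\delta,\theta}*x=\epsilon$, with standard Gaussian white noise $\epsilon$, therefore has a causal stationary solution with $L_{\rm Bayes}(H)=1$.

**2. The limit $\delta\to0$.** Transform each client's data by the bijection

$$U=\sqrt\delta\,(x_{1-2J},\dots,x_0),\qquad w_t=(A_{\delta,0}*x)_t\quad(1\le t\le n),$$

which does not depend on $\theta$. We have $w_t=\epsilon_t+g_t$, where $g=(A_{\delta,0}-A_{\delta,\theta})*x$ depends only on earlier values. A forecast of $x_{n+1}$ is equivalent to an estimate $\hat g$ of $g_{n+1}$, and its loss is $1+\mathbb E(\hat g-g_{n+1})^2$.

Fix $\theta$. Near each root, the spectral density of $\sqrt\delta\,x$ is a Poisson kernel times a factor with a positive limit. Elsewhere it tends to zero. The spectral measure thus converges weakly to one with positive masses at the $2J$ points $\pm\eta j$, and this limit does not depend on $\theta$. Hence $\operatorname{Cov}(U)$ converges to a nonsingular matrix $\Omega$ that does not depend on $\theta$.

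For fixed $(U,w)$, the sequence $\sqrt\delta\,x$ converges to the solution $\xi$ of $B*\xi=0$ with initial values $U$. Moreover,

$$\frac{A_{\delta,0}-A_{\delta,\theta}}{\sqrt\delta}\to\sum_j\theta_j\frac{zB}{B_j}.$$

Consequently $g_t\to W_t\cdot\theta$ for $1\le t\le n+1$, where $W_{t,j}=((zB/B_j)*\xi)_t$. The joint density of the data converges pointwise to that of the model

$$U^k\sim\mathcal N(0,\Omega),\qquad w_t^k=W_t^k\cdot\theta+\epsilon_t^k .$$

In this model, $\xi$ is a sum of $J$ independent Gaussian sinusoids, and the filter $B/B_j$ removes all but the $j$-th. Up to nonzero deterministic column factors,

$$W_{t,j}^k=\alpha_{kj}\cos(\eta jt)+\beta_{kj}\sin(\eta jt),$$

with independent standard normal $\alpha_{kj}$ and $\beta_{kj}$.

**3. Bayes risk.** Let $\pi=\mathcal N(0,vI)$. Let $p_{\delta,\theta}$ be the density of the data, set to zero for inadmissible $\theta$. For every $\delta$,

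$$R-1\ge\frac1K\sum_k\int\Big[\inf_{b\in\mathbb R}\int(b-g_{n+1}^k)^2\,p_{\delta,\theta}\,\pi(d\theta)\Big]\,dU\,dw .$$

The lower limit of the bracket is at least its value in the limiting model. To see this, pass to a subsequence of minimizers converging in $[-\infty,\infty]$ and apply Fatou's lemma. A second application of Fatou's lemma bounds $R-1$ below by the average posterior variance in the limiting Gaussian linear model. Letting $v\uparrow\infty$ gives

$$R\ge1+\frac1K\sum_k\mathbb E\,\ell_k(\eta),\qquad\ell_k(\eta)=\sup_\theta\frac{(W_{n+1}^k\cdot\theta)^2}{\sum_l\sum_{t\le n}(W_t^l\cdot\theta)^2}.\tag{7}$$

Column factors do not affect $\ell_k(\eta)$. We now let $\eta\to0$ in (7), again using Fatou's lemma.

**4. Many clients.** Suppose $K>J$. Then $W_t^k\to\alpha_k$, and the $K\times J$ matrix $\alpha$ has rank $J$ almost surely. Hence $\sum_k\ell_k(\eta)\to J/n$, and $R\ge1+J/(Kn)$. Since $H/K\le2$ and $J\ge H/3$, this gives $\log R\ge c\varepsilon$.

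**5. Few clients.** Suppose $K\le J$, and put $h=\lfloor J/K\rfloor\ge H/(6K)$. For $t\le n+1$, Taylor expansion gives

$$W_t^l\cdot\theta=\sum_{i<h}\frac{(\eta t)^i}{i!}(M\theta)_{l,i}+O(\eta^h|\theta|).$$

Up to row signs, $M_{(l,i),j}$ equals $j^i\alpha_{lj}$ for even $i$ and $j^i\beta_{lj}$ for odd $i$.

The matrix $M$ has full row rank almost surely. Its minors are polynomials in $(\alpha,\beta)$, so one example suffices. Give each client its own $h$ columns. Set $\alpha_{lj}=1$ on $\lceil h/2\rceil$ of them and $\beta_{lj}=1$ on the others, with all remaining entries zero. After permutation, the nonzero blocks are Vandermonde matrices in $j^2$, up to nonzero row and column factors.

Fix a client $k$ and a polynomial $P$ of degree less than $h$. By the rank property, there is $\theta=O(\eta^{1-h})$ for which the Taylor sum equals $P(t)$ for client $k$ and vanishes for all other clients. The remainder is $O(\eta)$. Therefore

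$$R\ge1+\sup_{\deg P<h}\frac{P(n+1)^2}{\sum_{t=1}^nP(t)^2}.\tag{8}$$

If $h>n$, the choice $P(t)=\prod_{i=1}^n(t-i)$ gives $R=\infty$. This includes the case $H\ge2K(m+2)$.

If $h\le n$, use the discrete Chebyshev polynomials, which are orthogonal on $\{1,\dots,n\}$ (Szegő 1975, §2.8). The one of degree $i$ has squared norm $n\prod_{l=1}^i(n^2-l^2)/(2i+1)$, and its value at $n+1$ is $\prod_{l=1}^i(n+l)$. The right side of (8) thus equals

$$1+\sum_{i<h}\frac{2i+1}n\prod_{l=1}^i\frac{n+l}{n-l}=\prod_{i<h}\frac{n+i+1}{n-i}\ge\exp\Big(\frac{h^2}{2n}\Big).$$

The identity follows by induction on $h$, and the inequality from $\log(x/y)\ge(x-y)/x$. Since $H/K\ge2$, we have $h^2/(2n)\ge c\varepsilon$. This proves parts 1 and 3 of Theorem 1. ∎
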